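# Monotone regularized equilibria: an elementary proof of existence and uniqueness

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the existence and uniqueness theorem of Cruz Neto, Lopes, Soubeyran and Souza for monotone equilibrium problems in $\mathbb R^m$ with a skew-symmetric regularization. The hypotheses are unchanged: besides the usual convexity and continuity conditions, coercivity gives existence and strict skew-symmetry gives uniqueness. The proof minimizes one finite sum of squares. It uses no fixed point, intersection, minimax or separation theorem, and no subgradients. We also treat the convergence theorem for the associated inexact algorithm. Its assertion on cluster points is proved as stated. Its assertion on boundedness is false as printed, and we prove it under the weakest possible additional condition on the parameters.

**Keywords** Equilibrium problem · Monotone bifunction · Skew-symmetric regularization · Least squares · Elementary proof

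## 1 Introduction

Throughout, $K$ is a nonempty closed convex subset of $\mathbb R^m$, and $F:K\times K\to\mathbb R$ has the following properties for all $x,y\in K$:

- (P1) $F(x,x)=0$;
- (P2) $F(\cdot,y)$ is upper semicontinuous;
- (P3) $F(x,\cdot)$ is convex and lower semicontinuous;
- (P4) $F(x,y)+F(y,x)\le 0$.

The equilibrium problem $EP(F,K)$ asks for a point of the set

$$S(F,K)=\{x\in K: F(x,y)\ge 0\ \text{ for all } y\in K\}.$$

Convex minimization, zero-sum games and monotone variational inequalities are among its instances; see Blum and Oettli (1994) and the survey of Bigi et al. (2013).

Tikhonov-type regularizations of this problem were studied by Moudafi and Théra (1999) and Oliveira et al. (2013), among others. Cruz Neto et al. (2022) brought several regularizations under the single formula

$$F_\lambda(x,y)=F(x,y)+\lambda\big(\varphi(x,y)-\varphi(x,x)\big),\tag{1}$$

where $\varphi$ is continuous, skew-symmetric and convex in its second argument. Their central result (Theorem 5 there) concerns $\lambda>0$. It says that $EP(F_\lambda,K)$ is solvable under a coercivity condition, and has at most one solution if $\varphi$ is strictly skew-symmetric. Their Theorem 6 describes approximate solutions as $\lambda\to0$.

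Their existence proof follows Iusem et al. (2009). It rests on the intersection lemma of Fan (1961), which is equivalent to Brouwer's fixed point theorem, as is the inequality of Fan (1972) that could be used instead. It is known that monotone problems do not need Brouwer's theorem. One can use the convex Knaster–Kuratowski–Mazurkiewicz (KKM) principle (Granas and Lassonde 1995; Ben-El-Mechaiekh 2015), or the theorem of the alternative of Fan et al. (1957). These routes still leave the main step to a general theorem that needs its own proof.

This note has two purposes. The first is to prove the existence and uniqueness theorem, at full strength, from convexity inequalities and compactness alone. The idea of summing squared positive parts comes from the work of Brown and von Neumann (1950) on symmetric games. Nikaidô (1959) turned it into a variational proof of the minimax theorem, which Calder (2025) recently simplified. These are the closest precedents known to us. Our contribution is a finite, derivative-free form of their argument that works for merely semicontinuous monotone bifunctions. We combine it with the classical segment argument of Minty (1962), which also disposes of the unboundedness of $K$.

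The second purpose is to settle Theorem 6 of Cruz Neto et al. (2022). We prove its first part as stated. Its second part claims that the iterates are bounded if $\varphi$ is strongly skew-symmetric and $S(F,K)\ne\emptyset$. This cannot be proved as printed, because it has a one-dimensional counterexample. We prove it when the regularization parameters are eventually positive and the ratio of error to parameter stays bounded. We also show that this condition on the parameters cannot be weakened.

Section 2 collects the assumptions and Minty's argument. Section 3 proves the main theorem and compares the proof with earlier ones. Section 4 deals with the algorithm, and Section 5 concludes.

## 2 Preliminaries

We use two standard facts about a nonempty compact set. A lower semicontinuous function attains its minimum on it, and a family of closed subsets has a common point if every finite subfamily does. We write $a^+=\max\{a,0\}$. Conditions (P1)–(P6) and (A1)–(A4) are labelled as in Cruz Neto et al. (2022).

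For $\varphi:K\times K\to\mathbb R$, put

$$\sigma(x,y)=\varphi(x,x)-\varphi(x,y)-\varphi(y,x)+\varphi(y,y).$$

**Definition 1** (Antipin 1996) The mapping $\varphi$ is *skew-symmetric* if

- (A1) $\sigma(x,y)\ge0$ for all $x,y\in K$.

It is *strictly skew-symmetric* if $\sigma(x,y)>0$ whenever $x\ne y$.

Our standing assumptions are (P1)–(P4), (A1) and

- (A2) $\varphi(x,\cdot)$ is convex for every $x\in K$;
- (A3) $\varphi$ is continuous.

For $\lambda\ge0$, the bifunction $F_\lambda$ inherits (P1)–(P3) directly from (1). It also satisfies (P4), since

$$F_\lambda(x,y)+F_\lambda(y,x)\le-\lambda\,\sigma(x,y)\le 0.\tag{2}$$

The first lemma is Minty's argument, stated for a single segment.

**Lemma 1** *Let $G:K\times K\to\mathbb R$ satisfy (P1)–(P3). Let $x,w\in K$ and $w_t=(1-t)x+tw$. If $G(w_t,x)\le0$ for all small $t>0$, then $G(x,w)\ge0$.*

**Proof** For small $t>0$,

$$0=G(w_t,w_t)\le(1-t)G(w_t,x)+tG(w_t,w)\le tG(w_t,w).$$

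By (P2), $G(x,w)\ge\limsup_{t\downarrow0}G(w_t,w)\ge0$. ∎

## 3 Existence and uniqueness for the regularized problem

The next lemma takes the place of Fan's intersection lemma.

**Lemma 2** *Let $G:K\times K\to\mathbb R$ satisfy (P1), (P3) and (P4), and let $C\subset K$ be nonempty, compact and convex. Then some $x\in C$ satisfies $G(y,x)\le0$ for all $y\in C$.*

**Proof** The sets $\{x\in C:G(y,x)\le0\}$ are closed, so it suffices to treat finitely many points $y_1,\dots,y_n\in C$. Let $x$ minimize over $C$ the lower semicontinuous function

$$V(u)=\sum_{i=1}^n\big(G(y_i,u)^+\big)^2,$$

and put $q_i=G(y_i,x)^+$. We must show that $q=(q_1,\dots,q_n)$ is zero.

Suppose not. Put $s=\sum_i q_i>0$, $z=s^{-1}\sum_i q_iy_i\in C$ and $b_i=G(y_i,z)$. By (P4), (P3) and (P1),

$$\langle q,b\rangle\le-\sum_i q_i\,G(z,y_i)\le-s\,G(z,z)=0.\tag{3}$$

For $0<t<1$ and $x_t=(1-t)x+tz$, convexity gives $G(y_i,x_t)\le(1-t)q_i+tb_i$. Hence $G(y_i,x_t)^+\le|(1-t)q_i+tb_i|$, and by (3),

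$$\|q\|^2=V(x)\le V(x_t)\le\|(1-t)q+tb\|^2\le(1-t)^2\|q\|^2+t^2\|b\|^2.\tag{4}$$

This rearranges to $2\|q\|^2\le t\,(\|q\|^2+\|b\|^2)$, which is false for small $t$. ∎

Given $\lambda>0$, Cruz Neto et al. (2022) use the following coercivity condition, which they take from Burachik and Kassay (2012).

- (P6) There is $\bar x\in K$ such that every sequence $\{z^n\}\subset K$ with $\|z^n\|\to\infty$ satisfies
$$\liminf_{n\to\infty}\Big[F(\bar x,z^n)+\lambda\big(\varphi(z^n,z^n)-\varphi(z^n,\bar x)\big)\Big]>0.$$

We can now prove their Theorem 5.

**Theorem 1** *Assume (P1)–(P4) and (A1)–(A3), and let $\lambda>0$.*

*(i) Under (P6), the problem $EP(F_\lambda,K)$ has a solution.*

*(ii) For strictly skew-symmetric $\varphi$, it has at most one solution.*

*In particular, it has exactly one solution when both hypotheses hold.*

**Proof** (i) By (P4) and (P6), there is $R>0$ such that all $z\in K$ with $\|z-\bar x\|\ge R$ satisfy

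$$F_\lambda(z,\bar x)\le-\Big[F(\bar x,z)+\lambda\big(\varphi(z,z)-\varphi(z,\bar x)\big)\Big]<0.\tag{5}$$

Let $x$ be the point given by Lemma 2 for $G=F_\lambda$ and $C=\{z\in K:\|z-\bar x\|\le R\}$. By Lemma 1, $F_\lambda(x,w)\ge0$ for every $w\in K$ such that $(1-t)x+tw\in C$ for all small $t>0$.

The point $w=\bar x$ qualifies, so (5) forces $\|x-\bar x\|<R$. But then every $w\in K$ qualifies, and $x$ is a solution.

(ii) If $x$ and $x'$ are solutions, then (2) gives $0\le-\lambda\sigma(x,x')$, so $x=x'$. ∎

The proof of the main theorem is complete at this point.

**Remark 1** (Comparison with earlier proofs) The difficulty of Theorem 1 lies in the finite system $G(y_i,x)\le0$, $i=1,\dots,n$. The earlier methods known to us require the following.

- *Fan's lemma.* Cruz Neto et al. (2022) verify the KKM covering property and invoke Fan's lemma, and hence Sperner's lemma or Brouwer's theorem. They then work on a sequence of balls, with a case distinction and an intermediate coercivity condition. The proof above uses one ball and has no cases.
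- *The convex KKM principle.* The proof in Ben-El-Mechaiekh (2015) goes from a nearest-point computation to strict separation. It then obtains Klee's intersection theorem by induction, and the principle by a second induction.
- *A theorem of the alternative, or the minimax theorem.* This is the shortest of the earlier routes. If the system is unsolvable, one obtains weights $q_i\ge0$ with $\sum_i q_iG(y_i,\cdot)>0$ on $C$, contradicting (3). The usual way to get the weights is to prove a separation theorem, build an auxiliary convex set in $\mathbb R^n$, separate, and check the signs of the normal vector. In Lemma 2 the weights are explicit and nonnegative by definition. These steps are replaced by the minimization of $V$ and inequality (4), which cost about as much as the nearest-point computation behind separation alone.
- *Nikaidô's method.* In the form given by Calder (2025), it treats continuous saddle functions on convex bodies. It differentiates an integral of squared positive parts and then integrates a second time to use skew-symmetry. Lemma 2 needs no integrals, derivatives, interior points or joint continuity.

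**Remark 2** The proof of Theorem 2 in Cruz Neto et al. (2022) cites (P4) to pass from $F(y,x)\le0$ to $F(x,y)\ge0$. Monotonicity gives only the reverse implication. Their proof therefore also needs a step such as Lemma 1.

## 4 The inexact regularization algorithm

Given parameters $\lambda_k\ge0$ and errors $\delta_k\ge0$, the algorithm selects points $x^k\in K$ with

$$F_{\lambda_k}(x^k,y)\ge-\delta_k\qquad\text{for all }y\in K.\tag{6}$$

Two more conditions enter its analysis. The first concerns a bifunction $G$, and the second is strong skew-symmetry.

- (P5) Whenever $\{z^n\}\subset K$ and $\|z^n\|\to\infty$, some $u\in K$ satisfies $G(z^n,u)\le0$ for all large $n$.
- (A4) There is $\gamma>0$ with $\sigma(x,y)\ge\gamma\|x-y\|^2$ for all $x,y\in K$.

The original arguments under (A4) use subgradients of $\varphi(x,\cdot)$ at $x$. These need not exist: take $\varphi(x,y)=xy-\sqrt y$ on $K=[0,\infty)$ and $x=0$. The following bound is enough.

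**Lemma 3** *Let $h:K\to\mathbb R$ be convex and lower semicontinuous, and let $a\in K$ satisfy $h(a)=0$. There is $M\ge0$ such that $h(z)\ge-M\|z-a\|$ for all $z\in K$ with $\|z-a\|\ge1$.*

**Proof** Let $-M$ be the minimum of $h$ on $\{u\in K:\|u-a\|\le1\}$. If $r=\|z-a\|\ge1$, then $-M\le h\big(a+(z-a)/r\big)\le h(z)/r$. ∎

We first check that (6) can be solved in each situation considered by Cruz Neto et al. (2022).

**Corollary 1** *Under the standing assumptions, $EP(F_\lambda,K)$ is solvable in each of these cases:*

*(a) $\lambda\ge0$ and $K$ is bounded;*

*(b) $\lambda>0$ and (A4) holds;*

*(c) $\lambda\ge0$ and $F_\lambda$ satisfies (P5).*

**Proof** (a) Apply Lemma 2 with $C=K$, and then Lemma 1.

(b) Fix $\bar x\in K$. The bracket in (5) equals $F_\lambda(\bar x,z)+\lambda\sigma(\bar x,z)$. By Lemma 3 and (A4), it is at least $-Mr+\lambda\gamma r^2$ when $r=\|z-\bar x\|\ge1$. So (P6) holds and Theorem 1 applies.

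(c) This is the usual truncation argument; compare Iusem et al. (2009). For large $n$, case (a) gives a solution $z^n$ on $K_n=\{z\in K:\|z\|\le n\}$. There exist $n$ and $u\in K$ with $\|u\|<n$ and $F_\lambda(z^n,u)\le0$. Indeed, take $u=z^n$ if $\|z^n\|<n$ for some $n$, and use (P5) otherwise.

The convex function $F_\lambda(z^n,\cdot)$ is nonnegative on $K_n$, so $u$ is a local minimizer on $K$ with value $0$. A local minimizer of a convex function is global, and hence $z^n\in S(F_\lambda,K)$. ∎

The next result is Theorem 6 of Cruz Neto et al. (2022), with one condition added to its second part:

- (R) $\lambda_k>0$ for all large $k$, and $\limsup_{k\to\infty}\delta_k/\lambda_k<\infty$.

Condition (R) holds automatically when the subproblems are solved exactly with positive parameters.

**Theorem 2** *Assume (P1)–(P4) and (A1)–(A3). Let $\{x^k\}\subset K$ satisfy (6), with $\lambda_k\to0$ and $\delta_k\to0$.*

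*(i) Every cluster point of $\{x^k\}$ lies in $S(F,K)$.*

*(ii) If $S(F,K)\neq\emptyset$ and (A4) and (R) hold, then $\{x^k\}$ is bounded.*

**Proof** (i) Fix $y\in K$ and a subsequence converging to $x$. Along it, $\lambda_k(\varphi(x^k,y)-\varphi(x^k,x^k))\to0$ by (A3). So (6) and (P2) give $F(x,y)\ge0$.

(ii) Fix $x^*\in S(F,K)$ and put $r_k=\|x^k-x^*\|$. Take $M$ from Lemma 3 for $h=\varphi(x^*,\cdot)-\varphi(x^*,x^*)$ and $a=x^*$. If $r_k\ge1$, then (2), (A4), (6) and $F(x^*,x^k)\ge0$ give

$$\lambda_k\gamma r_k^2\le-F_{\lambda_k}(x^k,x^*)-F_{\lambda_k}(x^*,x^k)\le\delta_k+\lambda_kMr_k.$$

Thus $r_k\le\max\{1,(M+\delta_k/\lambda_k)/\gamma\}$ whenever $\lambda_k>0$, and (R) gives the claim. ∎

Without (R), part (ii) is false.

**Example 1** Let $K=[0,\infty)$, $F\equiv0$ and $\varphi(x,y)=xy$. Then $\sigma(x,y)=(x-y)^2$, conditions (P1)–(P4) and (A1)–(A4) hold, and $S(F,K)=K$. The bifunction $F_\lambda(x,y)=\lambda x(y-x)$ satisfies (P5) with $u=0$ for every $\lambda\ge0$. Also (P6) holds with $\bar x=0$ for every $\lambda>0$.

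Here (6) is equivalent to

$$\lambda_k\,(x^k)^2\le\delta_k.$$

With $\lambda_k=k^{-3}$ and $\delta_k=k^{-1}$, the unbounded sequence $x^k=k$ satisfies it.

More generally, take any parameters that violate (R). There are then indices $k_1<k_2<\cdots$ with $j^2\lambda_{k_j}\le\delta_{k_j}$. Setting $x^{k_j}=j$, and $x^k=0$ for all other $k$, gives an unbounded sequence satisfying (6). So (R) is necessary and sufficient for the parameters to guarantee boundedness for all the problems allowed in part (ii).

**Remark 3** The published proof fails between its inequalities (19) and (20). There $\delta_k/\lambda_k$ is replaced by a constant on the basis of an *upper* bound for $\lambda_k$. The proof of Theorem 2 follows the published outline, but keeps this ratio and uses Lemma 3 in place of a subgradient.

The solution set in Example 1 is unbounded. A standard recession argument shows that this is so in every counterexample.

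**Proposition 1** *In the setting of Theorem 2, if $S(F,K)$ is nonempty and bounded, then $\{x^k\}$ is bounded. Neither (A4) nor (R) is needed.*

**Proof** Fix $x^*\in S(F,K)$ and $\rho>0$ such that $S(F,K)$ lies in the open ball of radius $\rho$ about $x^*$. Suppose that $\|x^k-x^*\|\ge\rho$ for infinitely many $k$. For these $k$, let $z^k$ be the point of the segment $[x^*,x^k]$ at distance $\rho$ from $x^*$. Pass to a subsequence with $z^k\to z\in K$.

Let $y\in K$. Monotonicity gives $F_{\lambda_k}(y,x^k)\le\delta_k$ and $F(y,x^*)\le0$. By convexity,

$$F_{\lambda_k}(y,z^k)\le\max\big\{\delta_k,\ \lambda_k\big(\varphi(y,x^*)-\varphi(y,y)\big)\big\}\longrightarrow0.$$

Hence $F(y,z)\le0$ by (A3) and (P3). As $y$ was arbitrary, Lemma 1 gives $z\in S(F,K)$. This contradicts $\|z-x^*\|=\rho$. ∎

## 5 Conclusion

Under its original hypotheses, the existence and uniqueness theorem for regularized monotone equilibria follows from one least-squares minimization and Minty's segment argument. For the inexact algorithm with vanishing parameters and errors, every cluster point is an equilibrium. If an equilibrium exists, the iterates are bounded under (A4) and (R), and also when the solution set is bounded. Condition (A4) alone does not suffice.
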